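\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\ee}{\mathbb E}
\newcommand{\rr}{\mathbb R}
\newcommand{\zz}{\mathbb Z}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\allowdisplaybreaks[1]

\begin{document}
\begin{frontmatter}
\title{On the exact almost sure fluctuations of the integrated squared
error of the linear wavelet density estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The integrated squared error of a linear wavelet density estimator is known
to obey a law of the iterated logarithm (LIL) for bounded densities on the
line when the resolution is of order $n^\delta$, $\delta<1/3$. We prove an
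exact LIL for every square integrable density on $\rr^d$ and for a class of
resolutions that includes every nondecreasing unbounded sequence giving a
consistent estimator. The normalizing sequences are explicit, and in general
they differ for the two signs. For each $2\le p\le\infty$ we find the
necessary and sufficient condition on the resolution for the usual
normalization to be correct for all densities in $L_p$. For polynomial
resolutions the LIL is sharpened to a Kolmogorov--Erd\H{o}s integral test.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Consider independent observations $X,X_1,X_2,\dots$ from a Lebesgue density
$f$ on $\rr^d$, and a real function $\phi$ whose integer translates are
orthonormal, such as the scaling function of a wavelet basis. For integers
$j\ge0$ put $\phi_{jk}(x)=2^{dj/2}\phi(2^jx-k)$, $k\in\zz^d$. Write $V_j$ for
the closed span of these functions and $\Pi_j$ for the orthogonal projection
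onto $V_j$. Its kernel is $K_j(x,y)=\sum_k\phi_{jk}(x)\phi_{jk}(y)$. Given
levels $j_n$, the linear wavelet density estimator and its centered
integrated squared error are
\begin{equation}
f_n(x)=\frac1n\sum_{i=1}^nK_{j_n}(x,X_i),\qquad
J_n=\|f_n-f\|_2^2-\ee\|f_n-f\|_2^2 .
\end{equation}
We call $D_n=2^{dj_n}$ the resolution, and we set
$\ell_n=\log\log(n\vee16)$ and $\sigma^2=2\int f^2$.

The estimator goes back to Doukhan and Le\'on (1990) and Kerkyacharian and
Picard (1992). Asymptotic normality of the integrated squared error is due to
Hall (1984) for convolution kernels and to Zhang and Zheng (1999) for
wavelets. Gin\'e and Mason (2004) proved the LIL for convolution kernels when
$f\in L_p(\rr)$ for some $p>2$. The closest result to ours, and the strongest
LIL for $J_n$ that we know of, is Theorem 1.1 of Lu (2012):
\begin{equation}\label{eq:Lu}
\limsup_{n\to\infty}\frac{\pm nJ_n}{\sigma\sqrt{2D_n\ell_n}}=1\quad a.s.
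\end{equation}
There $d=1$, $f$ is bounded (Riemann integrability is also used), $\phi$ has
compact support and bounded variation, $j_n$ is constant on suitable blocks,
and $D_n\asymp n^\delta$ with $0<\delta<1/3$. That paper also contains a
Berry--Esseen bound, which we do not pursue. Our aim is to find the almost
sure size of $J_n$ without these restrictions, and to decide when
\eqref{eq:Lu} is true.

Put
\[
\tau^2=\int_{[0,1]^d}(K_0(x,x)-1)^2dx,\qquad
v_n^2=\sigma^2D_n+\frac{\tau^2D_n^2}{n}.
\]
We shall see that $\Var(nJ_n)\sim v_n^2$. The Haar function has $\tau=0$. The
Daubechies scaling function supported on $[0,3]$ has $\tau>0$, since it is
continuous and $K_0(0,0)=2$. Our conditions are as follows.

\smallskip\noindent
(f): $f\in L_2(\rr^d)$.

\smallskip\noindent
(S): $\phi$ is bounded and vanishes outside some cube $[-A,A]^d$.

\smallskip\noindent
(B): $j_n\to\infty$; there is an integer $b\ge0$ with $j_m\le j_n+b$ for all
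$m\le n$; and $D_n=O(n^\kappa)$ for some $\kappa<\infty$, where $\kappa<2$ if
$\tau=0$.

\smallskip
Without (f) the error is infinite. Condition (B) puts no lower bound on the
speed of $j_n$. Since $\ee\|f_n-\ee f_n\|_2^2\sim D_n/n$, it holds for every
nondecreasing unbounded sequence for which $\ee\|f_n-f\|_2^2\to0$.

Let $\Psi(u)=-\frac12\log(1-2u)-u$ for $u<1/2$, and $\Psi(u)=\infty$
otherwise. Define
\[
\rho_j=\sup\Big\{\int h^2f:\ h\in V_j,\ \|h\|_2=1\Big\}.
\]
For the Haar function, $\rho_j$ is the largest average of $f$ over a dyadic
cube of side $2^{-j}$. Our normalizing sequences are
\begin{equation}\label{eq:a}
a_n^\pm=\inf_{\theta>0}\frac1\theta\Big\{\ell_n
+D_n\int\Psi\big(\pm\theta\,(f(x)\wedge\rho_{j_n})\big)dx
+\frac{\tau^2D_n^2\theta^2}{2n}\Big\}.
\end{equation}

\begin{theorem}\label{th:main}
Assume (f), (S) and (B). For either sign, almost surely,
\begin{equation}
\limsup_{n\to\infty}\frac{\pm nJ_n}{a_n^\pm}
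=\lim_{N\to\infty}\ \max_{N\le n\le N^2}\frac{\pm nJ_n}{a_n^\pm}=1 .
\end{equation}
\end{theorem}

\begin{proposition}\label{pr:explicit}
Under the same conditions the following hold.
\begin{enumerate}
\item[(i)] If $\rho_{j_n}^2\ell_n=o(D_n)$, then $a_n^\pm\sim v_n\sqrt{2\ell_n}$.
\item[(ii)] If $f$ is bounded and $D_n=O(\ell_n)$, then
$a_n^\pm\sim D_n\Gamma_\pm(\ell_n/D_n)$, where
$\Gamma_\pm(t)=\inf_{\theta>0}\theta^{-1}\{t+\int\Psi(\pm\theta f)\}$.
\item[(iii)] If $D_n=o(\ell_n)$, then $a_n^+\sim2\rho_{j_n}\ell_n$ and
$a_n^-\sim D_n$.
\item[(iv)] If $\|f\|_\infty=\infty$, then
$a_n^+\sim\frac12(h_n+h_n^{-1})v_n\sqrt{2\ell_n}$, where
$h_n=\max(1,2\rho_{j_n}\sqrt{2\ell_n}/v_n)$.
\end{enumerate}
\end{proposition}

We next ask when the LIL takes the usual form
\begin{equation}\label{eq:usual}
\limsup_{n\to\infty}\frac{\pm nJ_n}{v_n\sqrt{2\ell_n}}=1\quad a.s.,
\end{equation}
which is \eqref{eq:Lu} whenever $D_n=o(n)$. With $T_j=\min\{n:j_n\ge j\}$,
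consider the conditions
\begin{align*}
(C_2):&\quad T_{j+1}/T_j\le\exp\exp\big(C\sqrt{\log j}\big)
 \ \text{ for some $C$ and all }j\ge2;\\
(C_p):&\quad \ell_n=O(D_n^{1-2/p})\qquad(2<p<\infty);\\
(C_\infty):&\quad \ell_n=o(D_n).
\end{align*}

\begin{theorem}\label{th:iff}
Assume (S) and (B), and let $2\le p\le\infty$.
\begin{enumerate}
\item[(a)] Under $(C_p)$, \eqref{eq:usual} holds for every density in $L_p$.
\item[(b)] Suppose that $p<\infty$, $D_n=O(n)$ and $(C_p)$ fails. Then for
some compactly supported density in $L_p$, the upper limit in
\eqref{eq:usual} with the plus sign is a.s.\ infinite.
\item[(c)] If $(C_\infty)$ fails, that upper limit a.s.\ exceeds $1$ for
every density in $L_2$.
\end{enumerate}
\end{theorem}

For example, $(C_2)$ holds when $D_n\asymp n^\delta$, so \eqref{eq:Lu} is
true for all $f\in L_2$ and all $0<\delta<1$. If instead
$j_n=\lfloor(\log n)^\gamma\rfloor$ with $0<\gamma<1$, then \eqref{eq:Lu} is
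true for all $f\in L_p$, $p>2$, and false for some $f\in L_2$. For polynomial
resolutions the conclusion can also be sharpened.

\begin{theorem}\label{th:test}
Assume (f), (S) and $D_n\asymp n^\delta$ for some $\delta>0$, where
$\delta<2$ if $\tau=0$. Let $x_n$ be positive and nondecreasing. For either
sign,
\[
\Pr\big\{\pm J_n>x_n\sqrt{\Var J_n}\ \text{ infinitely often}\big\}=0
\text{ or }1
\]
according as $\sum_nn^{-1}x_ne^{-x_n^2/2}$ converges or diverges.
\end{theorem}

The exponent $2$ cannot be admitted when $\tau=0$. For the Haar function and
the uniform density on $[0,1]^d$ we have $\|f_n\|_2^2\ge D_n/n$, hence
$-nJ_n\le n$. If $D_n\asymp n^2$, this is negligible compared with
$a_n^-\sim v_n\sqrt{2\ell_n}$.

We now fix some notation. At a level $j$, write $D=2^{dj}$ and
\[
\xi_i=K_j(\cdot,X_i)-\Pi_jf\in V_j,\qquad
\eta_i=\|\xi_i\|_2^2-\ee\|\xi_i\|_2^2 .
\]
Let $\xi,\eta$ be the same functions of $X$. The covariance operator of the
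centered vector $\xi$ is $\Sigma_j$, and its eigenvalues are
$\lambda_{j,1}\ge\lambda_{j,2}\ge\dots\ge0$. The sequence
\begin{equation}\label{eq:W}
W_{m,j}=\Big\|\sum_{i\le m}\xi_i\Big\|_2^2-m\tr\Sigma_j
=\sum_{1\le i\ne l\le m}\langle\xi_i,\xi_l\rangle+\sum_{i\le m}\eta_i
\end{equation}
is a martingale in $m$. As in Zhang and Zheng (1999), the bias drops out
because $f-\Pi_jf\perp V_j$, and so $n^2J_n=W_{n,j_n}$.

From Gin\'e and Mason (2004) and Lu (2012) we take the plan of comparing
$J_n$ with a weighted sum of chi-squared variables and then blocking. They use
the Koml\'os--Major--Tusn\'ady approximation, which is where Lu needs $d=1$,
bounded variation and $\delta<1/3$. We use Lindeberg's replacement method,
which is well known for quadratic forms and $U$-statistics (Rotar', 1979;
Huang et al., 2023). Applied to a convex test function and combined with
Doob's inequality, it also controls maxima over blocks. A Szeg\H{o}-type
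theorem for $\Sigma_j$ then leads to \eqref{eq:a}. Similar functionals, and
the special role of the top of the spectrum, are familiar from large
deviations of stationary Gaussian processes (Bryc and Dembo, 1997; Bercu,
Gamboa and Rouault, 1997). To reach $p=2$ we show that
$\sum_j2^{-dj}\rho_j^2<\infty$, so that levels with one very large eigenvalue
are rare. The proof of Theorem \ref{th:test} follows the scheme of Erd\H{o}s
(1942).

Section 2 describes the variance and the spectrum. Section 3 estimates the
tails of the Gaussian model, and Section 4 transfers these estimates to
$J_n$. The results above are proved in Section 5, and two lemmas of Section 2
in the appendix. The positive constants $C,c$ may change at each occurrence.
They may depend on $f$, $\phi$, $\{j_n\}$ and a fixed parameter $\epsilon$.
Statements involving $n$ are meant for all large $n$.

\section{Variance Computations}

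Conditions (f), (S) and (B) are in force from now on.

\begin{lemma}\label{le:basic}
Almost surely $\|\xi\|_2^2\le CD$ and $|\eta|\le CD$, and if $\tau=0$ then
$|\eta|\le C\sqrt D$. As $j\to\infty$, $D^{-1}\tr\Sigma_j\to1$ and
$D^{-2}\ee\eta^2\to\tau^2$. If $h(X)$ is bounded and centered, then
\begin{equation}\label{eq:cross}
\|\ee[h(X)\xi]\|_2\le\|f\|_2\,\|h(X)\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
The function $\omega(x)=K_0(x,x)$ is bounded and $\zz^d$-periodic, with mean
$1$ and variance $\tau^2$ over $[0,1]^d$. We have
\[
\|\xi\|_2^2=D\omega(2^jX)-2\Pi_jf(X)+\|\Pi_jf\|_2^2,
\]
and $|\Pi_jf(x)|\le K_j(x,x)^{1/2}\|f\|_2\le C\sqrt D$. For bounded periodic
$g$, $\ee g(2^jX)\to\int_{[0,1]^d}g$. Indeed this is clear if $f$ is a dyadic
step function, and such functions are dense in $L_1$. The bounds and the two
limits follow. Finally, $\ee[h(X)\xi]=\Pi_j(hf)$ gives \eqref{eq:cross}.
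\end{proof}

Let $f^*$ be the nonincreasing rearrangement of $f$ on $(0,\infty)$, and put
$u_j(t)=\lambda_{j,\lceil Dt\rceil}$ for $t>0$. The next two lemmas are
proved in the appendix.

\begin{lemma}\label{le:szego}
As $j\to\infty$, $u_j\to f^*$ in $L_1$ and in $L_2$. Moreover
$\lambda_{j,1}\le\rho_j\le\|f\|_\infty$, $\rho_j\to\|f\|_\infty\in(0,\infty]$
and $\lambda_{j,1}/\rho_j\to1$.
\end{lemma}

\begin{lemma}\label{le:hardy}
If $f\in L_p$ with $2\le p<\infty$, then $\sum_j2^{-dj}\rho_j^p<\infty$. In
particular $r_j:=2^{-dj/2}\rho_j$ satisfies $\sum_jr_j^2<\infty$.
\end{lemma}

Put $\beta_j=(\ee\eta^2)^{1/2}$ if $\tau>0$ and $\beta_j=0$ if $\tau=0$, and
let
\[
s_n^2=2\tr\Sigma_{j_n}^2+\beta_{j_n}^2/n .
\]
By Lemma \ref{le:szego}, $2\tr\Sigma_j^2\sim\sigma^2D$. The variables
$\langle\xi_i,\xi_l\rangle$, $i<l$, and $\eta_i$ are pairwise orthogonal, and
$\ee\langle\xi_1,\xi_2\rangle^2=\tr\Sigma_j^2$. Therefore
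\begin{equation}\label{eq:var}
\Var(nJ_n)=s_n^2(1+O(1/n)),\quad s_n\sim v_n,\quad
\lambda_{j_n,1}/s_n\le Cr_{j_n}\to0 .
\end{equation}
Let $W_n^{(m)}$ be obtained from $W_{n,j_n}$ by deleting, on the right of
\eqref{eq:W}, every term that involves one of $X_1,\dots,X_m$. By the same
orthogonality,
\begin{equation}\label{eq:trim}
\ee\big(W_{n,j_n}-W_n^{(m)}\big)^2\le4mn\tr\Sigma_{j_n}^2+m\ee\eta^2
\le C\frac mn\,(ns_n)^2 .
\end{equation}

\section{Tail Estimation}

Let $Z_0,Z_1,\dots$ be independent standard normal variables, and consider
\begin{equation}\label{eq:Q}
Q=\sum_{i\ge1}\lambda_i(Z_i^2-1)+\beta Z_0,
\end{equation}
where $\lambda_1\ge\lambda_2\ge\dots\ge0$ are summable and $\lambda_1>0$. Its
variance is $s^2=2\sum\lambda_i^2+\beta^2$, and its cumulant generating
function is $\Lambda(\theta)=\sum\Psi(\theta\lambda_i)+\beta^2\theta^2/2$.
For $y>0$ put
\[
q^\pm(y)=\inf_{\theta>0}\frac{y+\Lambda(\pm\theta)}\theta .
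\]
Clearly $q^\pm(y)$ is nondecreasing and $q^\pm(y)/y$ is nonincreasing. Hence
$q^\pm$ is subadditive.

\begin{lemma}\label{le:upper}
With an absolute constant $C$, for all $y>0$,
\begin{gather}
|q^\pm(y)-s\sqrt{2y}|\le2\lambda_1y,\qquad q^+(y)\ge2\lambda_1y,
\label{eq:q}\\
\ee(\pm Q-q^\pm(y))_+\le Cse^{-y}.\label{eq:stop}
\end{gather}
\end{lemma}

\begin{proof}
Since $\Psi'(u)=2u/(1-2u)$, the value $\Psi(u)$ lies between $u^2$ and
$u^2/(1-2u)$ for $u<1/2$. Thus, for $\theta>0$,
\[
\frac{s^2\theta^2}{2(1+2\lambda_1\theta)}\le\Lambda(\pm\theta)\le
\frac{s^2\theta^2}{2(1-2\lambda_1\theta)_+}.
\]
Minimizing in $1/\theta$ gives the first inequality in \eqref{eq:q}; its
upper half is the bound of Laurent and Massart (2000). The second holds
because $\Lambda(\theta)=\infty$ for $\theta\ge1/(2\lambda_1)$. In particular
\begin{equation}\label{eq:crude}
q^\pm(z)\le\sqrt2\,s(\sqrt z+z),\qquad z>0.
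\end{equation}
Chernoff's bound gives $\Pr\{\pm Q>q^\pm(y+z)\}\le e^{-y-z}$. By
subadditivity, $\Pr\{\pm Q-q^\pm(y)>\sqrt2s(\sqrt z+z)\}\le e^{-y-z}$, and
integration yields \eqref{eq:stop}.
\end{proof}

The matching lower bound is uniform over all variables \eqref{eq:Q}.

\begin{lemma}\label{le:lower}
For $0<\epsilon<1/4$ there is $y_0$, depending only on $\epsilon$, such that
\[
\Pr\{\pm Q\ge(1-4\epsilon)q^\pm(y)\}\ge e^{-(1-\epsilon)y},\qquad y\ge y_0 .
\]
\end{lemma}

\begin{proof}
It suffices to prove, for large $y$, that
\begin{equation}\label{eq:low}
\Pr\{\pm Q\ge(1-2\epsilon)q^\pm(y)\}\ge e^{-(1+\epsilon)y},
\end{equation}
and to apply this at $(1-2\epsilon)y$.

Let a centered variable $Y$ have cumulant generating function $L$, finite
near $[0,\theta]$. Put
$H(\theta)=\theta L'(\theta)-L(\theta)=\int_0^\theta tL''(t)dt$. If $w>0$ and
$\theta^2L''(\theta)\le w^2$, then
\begin{equation}\label{eq:tilt}
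\Pr\{\theta Y\ge H(\theta)+L(\theta)-2w\}\ge\tfrac34e^{-H(\theta)-2w}.
\end{equation}
Indeed, under the law with density $e^{\theta Y-L(\theta)}$, the event
$|\theta Y-\theta L'(\theta)|\le2w$ has probability at least $3/4$, and on
this event the density is at most $e^{H(\theta)+2w}$.

For the minus sign take $Y=-Q$. Then
$L''(t)=\beta^2+\sum2\lambda_i^2(1+2t\lambda_i)^{-2}$ decreases, so
$\theta^2L''(\theta)\le2H(\theta)$. Also $H(\theta)\to\infty$ as
$\theta\to\infty$. Choose $\theta$ with $H(\theta)=y$ and take $w=\sqrt{2y}$.
Since $y+L(\theta)\ge\max(y,\theta q^-(y))$, \eqref{eq:tilt} gives
\eqref{eq:low}.

For the plus sign take $Y=Q-\lambda_1(Z_1^2-1)$ and
$\theta_*=(1-\epsilon)/(2\lambda_1)$. On $[0,\theta_*]$ we have
$L''(0)\le L''\le\epsilon^{-2}L''(0)$, so
$\theta^2L''(\theta)\le2\epsilon^{-2}H(\theta)$. Let $\theta$ be the largest
point of $(0,\theta_*]$ with $H(\theta)\le y$. Put $z=y-H(\theta)$ and
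$w=\sqrt{2y}/\epsilon$, and note that $z=0$ or $\theta=\theta_*$. The event
$Z_1^2\ge2z$ has probability at least $ce^{-z-\sqrt{2z}}$ and is independent
of the event in \eqref{eq:tilt}. For large $y$ their intersection therefore
has probability at least $e^{-(1+\epsilon)y}$. On it,
\begin{align*}
\theta Q&\ge H(\theta)+L(\theta)-2w+(1-\epsilon)z-\tfrac12\\
&\ge(1-\epsilon)y+\Lambda(\theta)-\Psi\big(\tfrac{1-\epsilon}2\big)-2w-\tfrac12
\ge(1-2\epsilon)(y+\Lambda(\theta)).
\end{align*}
This proves \eqref{eq:low}.
\end{proof}

For the integral test we need relative errors. Write
$\bar\Phi(x)=\Pr\{Z_0\ge x\}$. The following form of Cram\'er's theorem is
Theorem 2.1 in D\"oring, Jansen and Schubert (2022).

\begin{theorem}\label{th:cramer}
There are absolute constants $c,C>0$ with the following property. Let $Y$
have mean $0$ and variance $1$, and let its cumulant of order $m$ be at most
$(m-2)!\,\Delta^{2-m}$ in absolute value for every $m\ge3$. Then, for
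$0\le x\le c\Delta$,
\[
\Pr\{Y\ge x\}=\bar\Phi(x)\,e^{\vartheta_1x^3/\Delta}
\big(1+\vartheta_2(1+x)/\Delta\big),\qquad|\vartheta_1|,|\vartheta_2|\le C.
\]
\end{theorem}

For $m\ge3$ the cumulant of order $m$ of $Q$ is
$2^{m-1}(m-1)!\sum\lambda_i^m$. As $m-1\le2^{m-2}$, the theorem applies to
$\pm Q/s$ with $\Delta=s/(4\lambda_1)$. So, for an absolute $c_0>0$,
\begin{equation}\label{eq:cramer}
\tfrac12\le\frac{\Pr\{\pm Q\ge xs\}}{\bar\Phi(x)}\le2
\qquad\text{if }x\ge0\text{ and }(1+x)^3\lambda_1\le c_0s .
\end{equation}

Let $Q_n$ be the variable \eqref{eq:Q} with $\lambda_i=\lambda_{j_n,i}$ and
$\beta=\beta_{j_n}/\sqrt n$. Its variance is $s_n^2$. Denote the associated
functions by $q_n^\pm$.

\begin{proposition}\label{pr:qa}
We have $q_n^\pm(\ell_n)\sim a_n^\pm$ and $s_n=o(a_n^\pm)$. If $f$ is
bounded, this remains true with $f$ in place of $f\wedge\rho_{j_n}$ in
\eqref{eq:a}.
\end{proposition}

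\begin{proof}
Let $u,u'$ be nonnegative bounded functions, depending on $j$, that tend to
$f^*$ in $L_1$ and $L_2$ and satisfy $\|u\|_\infty\sim\|u'\|_\infty$. Fix
$0<\epsilon<1/2$. Let $\theta\ne0$ satisfy $\int\Psi(\theta u')<\infty$, and
put $t=(1-2\epsilon)\theta$. For large $j$, uniformly in $\theta$, both $tu$
and $tu'$ are at most $(1-\epsilon)/2$. In this range
$|\Psi'(x)|\le\epsilon^{-1}\min(2|x|,1)$. Hence
\[
\int|\Psi(tu)-\Psi(tu')|\le\epsilon^{-1}
\min\big(2t^2\|u+u'\|_2\|u-u'\|_2,\ |t|\,\|u-u'\|_1\big),
\]
which is $o(1)\min(t^2,|t|)$. Also $\Psi(x)\ge\frac13\min(x^2,|x|)$, so
$\int\Psi(tu')\ge c\min(t^2,|t|)$. By convexity of $\Psi$, for large $j$ and
uniformly in $\theta$,
\[
\int\Psi\big((1-2\epsilon)\theta u\big)\le(1+o(1))\int\Psi(tu')
\le\int\Psi(\theta u').
\]
Form the infimum \eqref{eq:a} with $u$, and then with $u'$, in place of
$f\wedge\rho_{j_n}$. The first is eventually at most $(1-2\epsilon)^{-1}$
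times the second. By symmetry the two are asymptotically equivalent.

By Lemma \ref{le:szego} we may take $u=u_j$ and $u'=f^*\wedge\rho_j$, or
$u'=f^*$ if $f$ is bounded. Now
$D\int\Psi(\theta u_j)=\sum_i\Psi(\theta\lambda_{j,i})$, and replacing
$\tau^2D^2$ by $\beta_j^2$ changes the infimum by a factor $1+o(1)$. Thus
$q_n^\pm(\ell_n)\sim a_n^\pm$. Finally, \eqref{eq:var} and \eqref{eq:q} give
$q_n^\pm(\ell_n)/s_n\ge q_n^\pm(y)/s_n\to\sqrt{2y}$ for each fixed $y$.
\end{proof}

\section{Moderate Deviations}

The events that matter have probabilities as large as a negative power of
$\log n$. A Gaussian approximation with error $n^{-c}$ is therefore enough.

\begin{lemma}\label{le:lind}
If the first three derivatives of $F:\rr\to\rr$ are bounded by $B$, then
$|\ee F(nJ_n/s_n)-\ee F(Q_n/s_n)|\le CBn^{-c}$.
\end{lemma}

\begin{proof}
Drop the index $j=j_n$ and put $S=ns_n$. Let $\zeta_i$ be centered Gaussian
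vectors in $V_j$ with covariance $\Sigma$, and let
$\gamma_i\sim\mathcal N(0,\beta^2)$. Take all of them independent of each
other and of the sample. Set
\begin{equation}\label{eq:H}
H_k=\Big\|\sum_{i\le k}\zeta_i\Big\|_2^2-k\tr\Sigma+\sum_{i\le k}\gamma_i .
\end{equation}
Then $H_n$ has the law of $nQ_n$. It differs from
$\widetilde W=\sum_{i\ne l\le n}\langle\zeta_i,\zeta_l\rangle
+\sum_{i\le n}\gamma_i$ by a centered variable of variance
$2n\tr\Sigma^2\le S^2/n$. Replacing $H_n$ by $\widetilde W$ thus costs at
most $Bn^{-1/2}$.

Pass from $W_{n,j}$ to $\widetilde W$ by replacing $(\xi_i,\eta_i)$ with
$(\zeta_i,\gamma_i)$ for $i=1,\dots,n$ in turn. With
$R_i=\sum_{l<i}\zeta_l+\sum_{i<l\le n}\xi_l$, step $i$ replaces
\[
\Delta_i=2\langle\xi_i,R_i\rangle+\eta_i\quad\text{by}\quad
\widetilde\Delta_i=2\langle\zeta_i,R_i\rangle+\gamma_i .
\]
Condition on the variables with index different from $i$, and expand $F$ to
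second order around the remaining terms. Both conditional means vanish. The
conditional second moments differ by
$4\langle\ee[\eta\xi],R_i\rangle+\ee\eta^2-\beta^2$. We have
$\lambda_1\le C\sqrt D$ and $0\le\ee\eta^2-\beta^2\le CD$. By
\eqref{eq:cross}, the difference has expected absolute value at most
$C(n\lambda_1)^{1/2}D+CD\le Cn^{1/2}D^{5/4}$.

For the third moments, let $\chi,\chi'$ be independent, each distributed as
$\xi$ or as $\zeta_1$. Then
\[
\ee\langle\Sigma\chi,\chi\rangle^{3/2}\le CD^{7/4},\qquad
\ee|\langle\chi,\chi'\rangle|^3\le CD^2 .
\]
For $\chi=\xi$ the first bound follows from
$\langle\Sigma\xi,\xi\rangle\le CD^{3/2}$ and
$\ee\langle\Sigma\xi,\xi\rangle=\tr\Sigma^2\le CD$. For Gaussian $\chi$ the
left side is at most $C(\tr\Sigma^2)^{3/2}$. The second bound follows from
the first if one of the vectors is Gaussian. Otherwise it follows from
$|\langle\chi,\chi'\rangle|\le CD$ and $\ee\langle\chi,\chi'\rangle^2\le CD$.
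Rosenthal's inequality, applied given $\xi_i$ or $\zeta_i$, now yields
\[
\ee|\Delta_i|^3+\ee|\widetilde\Delta_i|^3\le
C\big(n^{3/2}D^{7/4}+nD^2+D\,\ee\eta^2\big).
\]
Since $n\sqrt D\le CS$ and $n\ee\eta^2\le CS^2$, the $n$ steps cost at most
\[
CB\Big(\frac{n^{3/2}D^{5/4}}{S^2}+\frac{n^{5/2}D^{7/4}+n^2D^2+DS^2}{S^3}\Big)
\le CB\Big(\sqrt{\frac DS}+\frac DS\Big).
\]
If $\tau>0$, then $S\ge\sqrt n\beta$ gives $D/S\le Cn^{-1/2}$. If $\tau=0$,
then $D/S\le C\sqrt D/n\le Cn^{\kappa/2-1}$.
\end{proof}

From now on fix a sign, and write
\[
Y_n=\frac{\pm nJ_n}{s_n},\qquad
Y_n^*=\max_{m\le n}\frac{\pm W_{m,j_n}}{ns_n}\ \ge Y_n .
\]

\begin{proposition}\label{pr:md}
For all $t\in\rr$, $z\ge1$ and $y>0$,
\begin{align}
\Pr\{Y_n\ge t-1/z\}&\ge\Pr\{\pm Q_n/s_n\ge t\}-Cz^3n^{-c},\label{eq:mdlow}\\
\Pr\{Y_n^*\ge t+1/z\}&\le Cz\,\ee(\pm Q_n/s_n-t)_++Cz^3n^{-c},\label{eq:mdup}\\
\Pr\{Y_n^*\ge q_n^\pm(y)/s_n+1\}&\le C(e^{-y}+n^{-c}).\label{eq:max}
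\end{align}
\end{proposition}

\begin{proof}
Fix a smooth nondecreasing $g$ that equals $0$ on $(-\infty,0]$ and $1$ on
$[1,\infty)$. Lemma \ref{le:lind} with $F(x)=g(z(\pm x-t)+1)$ gives
\eqref{eq:mdlow}. The function $G(x)=\int_{-\infty}^xg$ is convex and
nondecreasing, $0\le G(x)\le x_+$, and $G(1)>0$. By Doob's inequality,
\[
G(1)\Pr\{Y_n^*\ge t+1/z\}\le\ee G(z(Y_n-t)).
\]
Lemma \ref{le:lind} with $F(x)=G(z(\pm x-t))$ gives \eqref{eq:mdup}. For
\eqref{eq:max} take $z=1$ and use \eqref{eq:stop}.
\end{proof}

\begin{proposition}\label{pr:window}
For $0<\epsilon<1/4$ there is $y_1$ with the following property. If $N$ is an
integer and $y_1\le y\le\ell_N$, then with probability at least $1-e^{-y}$
some $n\in[N,N\exp(e^y)]$ satisfies
\[
\pm nJ_n\ge(1-4\epsilon)q_n^\pm(y)-3s_n .
\]
\end{proposition}

\begin{proof}
Let $n_k=N\lceil e^{3y}\rceil^k$ for
$0\le k\le k^*=\lfloor e^y/(4y)\rfloor$. These integers lie in the given
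interval. For $k\ge1$ put
\[
\widetilde Y_k=\pm W_{n_k}^{(n_{k-1})}/(n_ks_{n_k}),\qquad
t_k=(1-4\epsilon)q_{n_k}^\pm(y)/s_{n_k}.
\]
The $\widetilde Y_k$ are independent, and
$\Pr\{|Y_{n_k}-\widetilde Y_k|>1\}\le Ce^{-3y}$ by \eqref{eq:trim}. Since
$N\ge\exp(e^y)$, Lemma \ref{le:lower} and \eqref{eq:mdlow} give, for large
$y$,
\[
\Pr\{\widetilde Y_k\ge t_k-2\}\ge e^{-(1-\epsilon)y}-CN^{-c}-Ce^{-3y}
\ge\tfrac12e^{-(1-\epsilon)y}.
\]
So the probability that $Y_{n_k}<t_k-3$ for all $1\le k\le k^*$ is at most
\[
\exp\big(-\tfrac12k^*e^{-(1-\epsilon)y}\big)+Ck^*e^{-3y}\le e^{-y}.\qedhere
\]
\end{proof}

The last lemma of this section is used only for Theorem \ref{th:test}.

\begin{lemma}\label{le:pair}
Let $D_n\asymp n^\delta$. For large $m<n$ there is a variable $Q$ of the form
\eqref{eq:Q}, with variance $2+2\sqrt{m/n}$ and
$\lambda_1\le C(r_{j_m}+r_{j_n})$, such that for all $t$ and all $z\ge1$,
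\[
\Pr\{Y_m+Y_n\ge t+1/z\}\le2\Pr\{\pm Q\ge t\}+Cz^3m^{-c}.
\]
\end{lemma}

\begin{proof}
We use the notation of Lemma \ref{le:lind}, without primes for $(m,j_m)$ and
with primes for $(n,j_n)$. Take $(\zeta_i,\zeta_i')$ Gaussian with the
covariance of $(\xi,\xi')$. Independently, take $(\gamma_i,\gamma_i')$
Gaussian with the covariance of $(\eta,\eta')$ if $\tau>0$, and zero if
$\tau=0$. Put $Q_0=H_m/S+H_n'/S'$. This is the centered squared norm of a
Gaussian vector in the direct sum of $V_{j_m}$ and $V_{j_n}$, plus an
independent normal variable. So it has the form \eqref{eq:Q}, with
$\lambda_1\le\lambda_{j_m,1}/s_m+\lambda_{j_n,1}/s_n$. As $H_k'$ is a
martingale, $\ee H_mH_n'=\ee H_mH_m'\le SS'\sqrt{m/n}$. Hence
$\Var Q_0\le2+2\sqrt{m/n}$. Obtain $Q$ by adding an independent centered
normal variable that makes up the difference. Then
$\Pr\{\pm Q_0\ge t\}\le2\Pr\{\pm Q\ge t\}$.

Now run the replacement of Lemma \ref{le:lind} in
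$W_{m,j_m}/S+W_{n,j_n}/S'$, at both levels simultaneously, with
$F(x)=g(z(\pm x-t))$. The third moments, the second moments at each single
level and the Gaussian diagonals are bounded as before. The only new errors
come from the conditional mean of
$(\Delta_i\Delta_i'-\widetilde\Delta_i\widetilde\Delta_i')/(SS')$ for
$i\le m$, which is
\[
\frac{2\langle\ee[\eta\xi'],R_i'\rangle+2\langle\ee[\eta'\xi],R_i\rangle
+1_{\{\tau=0\}}\ee\eta\eta'}{SS'}.
\]
Lemma \ref{le:basic} gives $\|\eta\|_\infty\le CS/\sqrt m$ and
$\|\eta'\|_\infty\le CS'/\sqrt n$. By \eqref{eq:cross}, the expected absolute
values of the first term add up to at most
$C\sqrt{mn}\,D_n^{1/4}/S'\le CD_n^{-1/4}$. In the same way the second term
contributes at most $CD_m^{-1/4}$. The third contributes at most
$Cm\sqrt{D_mD_n}/(SS')\le C/n$. All three are $O(m^{-c})$.
\end{proof}

\section{Main Proofs}

\subsection{Theorem \ref{th:main} and Proposition \ref{pr:explicit}}

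\begin{proof}[Proof of Theorem \ref{th:main}]
Fix $0<\epsilon<1/5$.

(i) Upper bound. Call $m$ and $n$ equivalent if $j_m=j_n$ and both lie in the
same interval $[(1+\epsilon)^k,(1+\epsilon)^{k+1})$. Let $\mathcal M$ consist
of the largest element of each class. The interval index $k$ of $m$ and the
number $\bar j_m=\max_{i\le m}j_i$ are nondecreasing in $m$, and are
$O(\log n)$ for $m\le n$. So the pair $(k,\bar j_m)$ takes $O(\log n)$ values
for $m\le n$. Since $\bar j_m-b\le j_m\le\bar j_m$, it follows that
$\#(\mathcal M\cap[1,n])\le C\log n$. Hence
\begin{equation}\label{eq:sum}
\sum_{n\in\mathcal M}\big(e^{-(1+\epsilon)\ell_n}+n^{-c}\big)<\infty .
\end{equation}
Suppose that $y_n>0$ and $\sum_{n\in\mathcal M}e^{-y_n}<\infty$. By
\eqref{eq:max} and the Borel--Cantelli lemma, almost surely for all large
$m$,
\begin{equation}\label{eq:block}
\pm mJ_m=\frac{\pm W_{m,j_n}}m\le(1+\epsilon)\big(q_n^\pm(y_n)+s_n\big),
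\end{equation}
where $n\in\mathcal M$ is equivalent to $m$. Take $y_n=(1+\epsilon)\ell_n$.
By Proposition \ref{pr:qa} the right side is at most
$(1+\epsilon)^2(1+o(1))a_n^\pm$. By \eqref{eq:a},
$a_n^\pm\le(\ell_n/\ell_m)a_m^\pm\sim a_m^\pm$. As $\epsilon$ is arbitrary,
$\limsup\pm mJ_m/a_m^\pm\le1$ a.s.

(ii) Lower bound. Apply Proposition \ref{pr:window} with
$N_i=\lceil\exp((3/2)^i)\rceil$ and $y=\ell_{N_i}-2$. The failure
probabilities are summable in $i$. On the interval
$I_i=[N_i,N_i^{1+e^{-2}}]$ we have $y\le\ell_n$ and $y/\ell_n\to1$ uniformly,
so $q_n^\pm(y)\sim q_n^\pm(\ell_n)\sim a_n^\pm$. Thus almost surely, for all
large $i$, some $n\in I_i$ satisfies $\pm nJ_n\ge(1-5\epsilon)a_n^\pm$. Since
$\frac32(1+e^{-2})<2$, every interval $[N,N^2]$ with $N$ large contains some
$I_i$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:explicit}]
Part (i) and the first claim of (iii) follow from \eqref{eq:q}, Lemma
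\ref{le:szego} and Proposition \ref{pr:qa}.

Suppose that $D_n=O(\ell_n)$. For $u\ge0$, $\Psi(\pm\theta u)/\theta$ is
nondecreasing in $\theta$. So restricting to $\theta\le\sqrt n$ raises the
infimum \eqref{eq:a}, with or without its last term, by at most
$\ell_n/\sqrt n$. In this range the last term contributes
$O(\ell_n^2/\sqrt n)$. Since $a_n^\pm\to\infty$, that term may be dropped,
and Proposition \ref{pr:qa} gives (ii). For the minus sign the remaining
infimum is at most $D_n$, because $\Psi(-u)\le u$. Now let $D_n=o(\ell_n)$.
For $\theta\le\ell_n/D_n$ we have $\ell_n/\theta\ge D_n$. For larger
$\theta$, monotonicity and Fatou's lemma give
$\theta^{-1}\int\Psi(-\theta(f\wedge\rho_{j_n}))\ge1-o(1)$. This completes
(iii).

In (iv), $\rho=\rho_{j_n}\to\infty$. Put $h=f\wedge\rho$. The quantity
$\theta^{-2}\int\Psi(\theta h)$ is at least $\int h^2$ for all $\theta>0$,
and it is infinite for $\theta>1/(2\rho)$. For
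$\theta\le(1-\epsilon)/(2\rho)$ it is at most
$\int h^2/(1-(1-\epsilon)h/\rho)$. Both bounds tend to $\sigma^2/2$ by
dominated convergence. Hence
$a_n^+\sim\inf_{0<\theta\le1/(2\rho)}(\ell_n/\theta+\theta v_n^2/2)$, which
is the stated expression.
\end{proof}

\subsection{Theorem \ref{th:iff}}

\begin{proof}
By (B), $j_n=j$ implies $T_j\le n<T_{j+b+1}$, and $T_j\le n<T_{j+1}$ implies
$j-b\le j_n\le j$.

(a) If $p>2$, then $(C_p)$ and Lemmas \ref{le:szego} and \ref{le:hardy} give
$\rho_{j_n}^2\ell_n=o(D_n)$. So Theorem \ref{th:main} and Proposition
\ref{pr:explicit}(i) apply. Now let $p=2$ and $0<\epsilon<1/5$. By $(C_2)$,
\begin{equation}\label{eq:stay}
\log(T_{j+b+1}/T_j)\le\exp\big(C\sqrt{\log j}\big),\qquad j\ge2 .
\end{equation}

For the upper bound take
$y_n=\min\big((1+\epsilon)\ell_n,\ \epsilon\sqrt{\ell_n}/r_{j_n}\big)$. By
\eqref{eq:stay}, at most $\exp(C\sqrt{\log j})$ elements of $\mathcal M$ have
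level $j$. For large $j$ they satisfy $\ell_n\ge\frac14\log j$, because
$j_n=O(\log n)$. Since $r_j\to0$, for large $j$
\[
\sum_{n\in\mathcal M,\ j_n=j}e^{-\epsilon\sqrt{\ell_n}/r_j}
\le\exp\Big(\sqrt{\log j}\,\Big(C-\frac\epsilon{2r_j}\Big)\Big)
\le e^{-\epsilon/(4r_j)}\le Cr_j^2 .
\]
By Lemma \ref{le:hardy} and \eqref{eq:sum},
$\sum_{n\in\mathcal M}e^{-y_n}<\infty$, so \eqref{eq:block} holds. By
\eqref{eq:q},
$q_n^\pm(y_n)\le s_n\sqrt{2(1+\epsilon)\ell_n}+2\epsilon\sqrt{D_n\ell_n}$. In
\eqref{eq:block} we have $v_n\le v_m$ and $\ell_n\sim\ell_m$. Letting
$\epsilon\to0$ shows that the upper limit in \eqref{eq:usual} is at most $1$.

For the lower bound let $N$ be large and put $\ell=\ell_N$. At most $C\ell^2$
levels satisfy $r_j>1/\ell$. By \eqref{eq:stay}, the $n\in[N,N^2]$ with such
a level are covered by $C\ell^2$ intervals, each of logarithmic length at
most $e^{C\sqrt\ell}$. The logarithmic length of $[N,N^2]$ is $e^\ell$. So,
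with $y=(1-\epsilon)\ell$, it contains an interval $[N',N'\exp(e^y)]$, $N'$
an integer, on which $r_{j_n}\le1/\ell$. There
$\lambda_{j_n,1}y\le Cs_n$, and \eqref{eq:q} gives
$q_n^\pm(y)\ge s_n(\sqrt{2y}-C)$. By Proposition \ref{pr:window}, the event
that $\pm nJ_n\ge(1-5\epsilon)v_n\sqrt{2\ell_n}$ for some $n\ge N$ has
probability tending to $1$. These events decrease in $N$, so each has
probability $1$.

(b) Put $\alpha=1-2/p$, $\mu_j=\log(e+\log(T_{j+1}/T_j))$ and
$L_j=\ell_{T_{j+1}}$. We claim that $\mu_j^2/(2^{dj\alpha}L_j)$ is unbounded.
Suppose not. From $\log T_{j+1}\le C+\sum_{i\le j}e^{\mu_i}$ we get
\[
L_j\le C+\log j+\max_{i\le j}\mu_i\le C+\log j+C(2^{dj\alpha}L_j)^{1/2},
\]
and hence $L_j\le C(\log j+2^{dj\alpha})$. If $p=2$, this gives
$\mu_j^2\le C\log j$ for $j\ge2$, which is $(C_2)$. If $p>2$, it gives
$\ell_n\le L_{j_n+b}\le CD_n^\alpha$, which is $(C_p)$. The claim follows.

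Choose $j(1)<j(2)<\cdots$ such that $\mu_j\ge4^i(2^{dj\alpha}L_j)^{1/2}$ for
$j=j(i)$. Let $f$ be the density proportional to
\[
\sum_{i\ge1}2^{-i}\,2^{dj(i)/p}\,1_{B_i},\qquad B_i=2^{b-j(i)}[-A,A]^d .
\]
The $i$th term has $L_p$ norm $C2^{-i}$, so $f$ belongs to $L_p$ and has
compact support. Let $j=j(i)$ and $T_j\le n<T_{j+1}$. Then $\phi_{j_n,0}$ is
supported in $B_i$, so $\rho_{j_n}\ge c2^{-i}2^{dj/p}$. Take
$N=\lceil\sqrt{T_jT_{j+1}}\rceil$ and $y=\mu_j/2$. For large $i$ we have
$y_1\le y\le\ell_N$ and $N\exp(e^y)<T_{j+1}$. Apply Proposition
\ref{pr:window} with $\epsilon=1/8$, together with \eqref{eq:q} and Lemma
\ref{le:szego}. With probability at least $1-\exp(-4^i/2)$, some
$n\in[T_j,T_{j+1})$ satisfies
\[
nJ_n\ge c2^{-i}2^{dj/p}\mu_j-3s_n\ge c2^i(2^{dj}L_j)^{1/2}-3s_n
\ge(c2^i-C)v_n\sqrt{\ell_n}.
\]
The last step uses $v_n^2\le CD_n$, which follows from $D_n=O(n)$. The
Borel--Cantelli lemma proves (b).

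(c) There are infinitely many $n$ with $D_n\le C\ell_n$. For such $n$ put
$N=\lfloor\sqrt n\rfloor$. By (B), $D_m\le C\ell_m$ for all $m\in[N,N^2]$,
and so $v_m^2\sim\sigma^2D_m$ there. Use $\Psi(u)\ge u^2+u^3$ for $u\ge0$,
and substitute $\theta=t\sqrt{\ell_m/D_m}$ in \eqref{eq:a}. This gives
\[
\frac{a_m^+}{\sqrt{D_m\ell_m}}\ge
\inf_{t>0}\Big\{\frac1t+\Big(\frac{\sigma^2}2-o(1)\Big)t+ct^2\Big\}
\ge\sqrt2\,\sigma+c'
\]
with $c'>0$, uniformly in these $m$. The statement about maxima in Theorem
\ref{th:main} now proves (c).
\end{proof}

\subsection{Theorem \ref{th:test}}

\begin{proof}
Conditions (B) and $(C_2)$ hold, so \eqref{eq:usual} is available.

(i) Reduction. If the series converges for a nondecreasing sequence, then
$x_n\to\infty$ and, by monotonicity, $e^{-x_n^2/2}\log n=O(1)$. In particular
$x_n>\sqrt{\ell_n}$ eventually. Put
$x_n'=(x_n\vee\sqrt{\ell_n})\wedge2\sqrt{\ell_n}$. The series converges for
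$2\sqrt{\ell_n}$. Hence it converges for $x_n$ if and only if it converges
for $x_n'$, and in that case $x_n'\le x_n$ eventually. On the other hand, by
\eqref{eq:usual}, almost surely any large $n$ with
$\pm J_n>x_n'\sqrt{\Var J_n}$ has $x_n'<2\sqrt{\ell_n}$, and thus
$x_n'\ge x_n$. So we may assume $\sqrt{\ell_n}\le x_n\le2\sqrt{\ell_n}$.

For large $k$ let $n_k=\lceil\exp(k/\log k)\rceil$, $z_k=x_{n_k}$ and
$p_k=\bar\Phi(z_k)$. Then $\log(n_{k+1}/n_k)\sim1/\log k$ and
$z_k^2\asymp\log k$. The part of the series over the block $[n_k,n_{k+1})$
lies between $cp_{k+1}$ and $Cp_k$. So the series converges exactly when
$\sum p_k$ does. Each block uses a bounded number of levels, level $j$ is
used in $O(\log j)$ blocks, and $\ell_n=\log j_n+O(1)$.

Call a level $j\ge2$ good if $r_j\le(\log j)^{-2}$, and bad otherwise. By
Lemma \ref{le:hardy},
\begin{equation}\label{eq:bad}
\sum_{j\ \mathrm{bad}}(\log j)^{-4}<\infty .
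\end{equation}
Let $n\in[n_k,n_{k+1})$ have a good level. Then \eqref{eq:cramer} applies to
$Q_n$ for $0\le x\le2z_k$. Also $q_n^\pm(z_k^2)\le2z_ks_n$ by \eqref{eq:q},
so $\ee(\pm Q_n/s_n-2z_k)_+\le Ce^{-z_k^2}$ by \eqref{eq:stop}. Integrating
the tail gives $\ee(\pm Q_n/s_n-t)_+\le Cp_k/z_k$ for $t=z_k+O(1/z_k)$. Use
Proposition \ref{pr:md} with $z=z_k$, noting that $z_k^3n^{-c}=o(p_k)$. For
each fixed $C_1>0$ we obtain, with constants depending on $C_1$,
\begin{equation}\label{eq:good}
\Pr\{Y_n^*\ge z_k-C_1/z_k\}\le Cp_k,\qquad
\Pr\{Y_n\ge z_k+C_1/z_k\}\ge cp_k .
\end{equation}

(ii) Convergent case. Fix a block and a level $j$ used in it, and let $n$ be
the last index of the block with that level. Any index $m$ of the block with
level $j$ has $s_m\ge s_n$ and $m/n\ge1-C/z_k^2$. By \eqref{eq:var}, if
$\pm J_m>x_m\sqrt{\Var J_m}$ for such an $m$, then $Y_n^*\ge z_k-C_1/z_k$ for
a suitable fixed $C_1$. If $j$ is good, this has probability at most $Cp_k$.
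If $j$ is bad, use \eqref{eq:crude} and \eqref{eq:max} with
$y=\sqrt{\ell_n}/4$. The probability is then at most
$Ce^{-\sqrt{\ell_n}/4}\le C(\log j)^{-5}$. The sum over all blocks and levels
is finite by \eqref{eq:bad}, and the Borel--Cantelli lemma applies.

(iii) Divergent case. Let $\mathcal K$ be the set of large $k$ for which
$j_{n_k}$ is good. Since $p_k\le Cj_{n_k}^{-1/2}$, \eqref{eq:bad} gives
$\sum_{k\notin\mathcal K}p_k<\infty$. So $\sum_{k\in\mathcal K}p_k=\infty$.
Put
\[
\widetilde Y_k=\pm W_{n_k}^{(\lfloor n_k/k^3\rfloor)}/(n_ks_{n_k}),\qquad
E_k=\{\widetilde Y_k\ge z_k+2/z_k\}.
\]
By \eqref{eq:trim}, $\Pr\{|Y_{n_k}-\widetilde Y_k|>1/z_k\}\le Ck^{-2}$. In
view of \eqref{eq:var} and the Borel--Cantelli lemma, it suffices to show
that almost surely infinitely many $E_k$ occur. By \eqref{eq:good},
$\Pr(E_k)\ge cp_k-Ck^{-2}$ for $k\in\mathcal K$.

Let $k<l$ belong to $\mathcal K$. The events $E_k$ and $E_l$ are independent
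unless $n_k>n_l/l^3$, which forces $l-k\le C(\log k)^2$. In that case put
$\varrho=\sqrt{n_k/n_l}$, so that $z_k^2(1-\varrho)\ge c\min(l-k,\log k)$.
Lemma \ref{le:pair} and \eqref{eq:cramer} give
\begin{align*}
\Pr(E_k\cap E_l)&\le\Pr\{Y_{n_k}+Y_{n_l}\ge2z_k+1/z_k\}+Ck^{-2}\\
&\le4\bar\Phi\big(z_k\sqrt{2/(1+\varrho)}\big)+Ck^{-2}
\le4p_ke^{-c\min(l-k,\log k)}+Ck^{-2}.
\end{align*}
The last step uses that $e^{x^2/2}\bar\Phi(x)$ decreases. The sum over these
$l$ is at most $Cp_k+Ck^{-2}(\log k)^2$. Thus the mean of
$\sum_{k\in\mathcal K,\,k\le k'}1_{E_k}$ tends to infinity with $k'$, and its
variance is eventually at most $C$ times its mean. By Chebyshev's inequality,
$\sum_{k\in\mathcal K}1_{E_k}=\infty$ almost surely.
\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{le:szego}]
Let $M_j$ be the operator on $V_j$ with matrix
$m_{kl}=\int\phi_{jk}\phi_{jl}f$. Its norm is $\rho_j$, and
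$\Sigma_j=M_j-\Pi_jf\otimes\Pi_jf$. Let $c_k$ be the average of $f$ over
$I_k=2^{-j}(k+[0,1)^d)$. By orthonormality,
\[
m_{kl}-c_k\delta_{kl}=D\int_{I_k}\int\phi_{jk}(x)\phi_{jl}(x)
\big(f(x)-f(y)\big)\,dx\,dy .
\]
This vanishes unless $|k-l|_\infty\le2A$. The integrand vanishes unless
$|x-y|_\infty\le w:=(A+1)2^{-j}$, and $|\phi_{jk}\phi_{jl}|\le CD$. By the
Cauchy--Schwarz inequality,
\[
(m_{kl}-c_k\delta_{kl})^2\le CD^2\int_{I_k}\int_{|z|_\infty\le w}
\big(f(y+z)-f(y)\big)^2dz\,dy .
\]
Summing and using the continuity of translations in $L_2$, we get
\[
\sum_{k,l}(m_{kl}-c_k\delta_{kl})^2\le
CD\sup_{|z|_\infty\le w}\|f(\cdot+z)-f\|_2^2=o(D).
\]
The rank one term has Hilbert--Schmidt norm at most $\|f\|_2^2$. Hence
$\|\Sigma_j-\mathrm{diag}(c_k)\|_{HS}^2=o(D)$.

By the Hoffman--Wielandt inequality, the $\ell_2$ distance between the
nonincreasing eigenvalue sequences of two positive Hilbert--Schmidt operators
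is at most their Hilbert--Schmidt distance. With $g_j=\sum_kc_k1_{I_k}$ this
gives $\|u_j-g_j^*\|_2\to0$. Rearrangement is a contraction in $L_2$, so
$\|g_j^*-f^*\|_2\le\|g_j-f\|_2\to0$. Thus $u_j\to f^*$ in $L_2$. By Lemma
\ref{le:basic}, $\int u_j=D^{-1}\tr\Sigma_j\to1=\int f^*$, and Scheff\'e's
lemma gives convergence in $L_1$.

Since $\lambda_{j,1}=\|u_j\|_\infty$, we also have
$\liminf\lambda_{j,1}\ge\|f\|_\infty$. The remaining claims follow from this
and from
$\lambda_{j,1}\le\rho_j\le\min(\|f\|_\infty,\lambda_{j,1}+\|f\|_2^2)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:hardy}]
Put $f^{**}(t)=t^{-1}\int_0^tf^*$. If $h\in V_j$ and $\|h\|_2=1$, then
$h^2(x)\le K_j(x,x)\le CD$, where we take $C\ge1$. With $t=f^*(1/D)$,
\[
\int h^2f\le t+CD\int(f-t)_+=t+C\big(f^{**}(1/D)-t\big)\le Cf^{**}(1/D).
\]
So $\rho_j\le Cf^{**}(2^{-dj})$. Since $f^{**}$ is nonincreasing, Hardy's
inequality $\|f^{**}\|_p\le\frac p{p-1}\|f\|_p$ gives
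\[
\sum_{j\ge0}2^{-dj}\rho_j^p\le C\sum_{j\ge0}
\int_{2^{-d(j+1)}}^{2^{-dj}}f^{**}(t)^p\,dt\le C\|f\|_p^p.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bercu et al.(1997)]{BGR} Bercu, B., Gamboa, F. and Rouault, A.
(1997) \emph{Large deviations for quadratic forms of stationary Gaussian
processes}. Stochastic Process. Appl. {\bf71}, 75--90.

\bibitem[Bryc and Dembo(1997)]{BD} Bryc, W. and Dembo, A. (1997)
\emph{Large deviations for quadratic functionals of Gaussian processes}.
J. Theoret. Probab. {\bf10}, 307--332.

\bibitem[D\"oring et al.(2022)]{DJS} D\"oring, H., Jansen, S. and Schubert,
K. (2022) \emph{The method of cumulants for the normal approximation}.
Probab. Surv. {\bf19}, 185--270. arXiv:2102.01459.

\bibitem[Doukhan and Le\'on(1990)]{DL} Doukhan, P. and Le\'on, J.R. (1990)
\emph{D\'eviation quadratique d'estimateurs de densit\'e par projections
orthogonales}. C.R. Acad. Sci. Paris S\'er. I {\bf310}, 425--430.

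\bibitem[Erd\H{o}s(1942)]{E} Erd\H{o}s, P. (1942) \emph{On the law of the
iterated logarithm}. Ann. of Math. {\bf43}, 419--436.

\bibitem[Gin\'e and Mason(2004)]{GM} Gin\'e, E. and Mason, D.M. (2004)
\emph{The law of the iterated logarithm for the integrated squared deviation
of a kernel density estimator}. Bernoulli {\bf10}, 721--752.

\bibitem[Hall(1984)]{H} Hall, P. (1984) \emph{Central limit theorem for
integrated square error of multivariate nonparametric density estimators}.
J. Multivariate Anal. {\bf14}, 1--16.

\bibitem[Huang et al.(2023)]{HLDG} Huang, K.H., Liu, X., Duncan, A.B. and
Gandy, A. (2023) \emph{A high-dimensional convergence theorem for
U-statistics with applications to kernel-based testing}. Conference on
Learning Theory. arXiv:2302.05686.

\bibitem[Kerkyacharian and Picard(1992)]{KP} Kerkyacharian, G. and Picard, D.
(1992) \emph{Density estimation in Besov spaces}. Statist. Probab. Lett.
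{\bf13}, 15--24.

\bibitem[Laurent and Massart(2000)]{LM} Laurent, B. and Massart, P. (2000)
\emph{Adaptive estimation of a quadratic functional by model selection}.
Ann. Statist. {\bf28}, 1302--1338.

\bibitem[Lu(2012)]{Lu} Lu, L. (2012) \emph{On the integrated squared error of
the linear wavelet density estimator}. arXiv:1210.7850.

\bibitem[Rotar'(1979)]{R} Rotar', V.I. (1979) \emph{Limit theorems for
polylinear forms}. J. Multivariate Anal. {\bf9}, 511--530.

\bibitem[Zhang and Zheng(1999)]{ZZ} Zhang, S. and Zheng, Z. (1999) \emph{On
the asymptotic normality for $L_2$-error of wavelet density estimator with
application}. Comm. Statist. Theory Methods {\bf28}, 1093--1104.

\end{thebibliography}
\end{document}
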